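\documentclass[review]{elsarticle}
\usepackage{fullpage,amsmath,amssymb,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newproof{proof}{Proof}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{frontmatter}
\title{The Possible Error Patterns of Generalized Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In the standardized similar family of Shen, Sun, Tang and Priebe, Generalized Canonical Correlation Analysis (GCCA) finds the optimal projection for classification whenever each auxiliary dataset does so alone. We prove that this is the only relation among the errors of different sets of auxiliary datasets: subject to it, the errors of all sets of size at least two can be prescribed exactly, anywhere between the optimal error and chance. For $S$ datasets the dimension required is $2^{S/2}$, up to a factor of order $S$. Already in dimension two, finding a set that beats chance is NP-hard. We also determine which symmetric reweightings of GCCA carry exact recovery of the signal from smaller sets to larger ones.
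\end{abstract}
\end{frontmatter}

\section{Introduction}

When many datasets describe the same objects, an analyst who wants to classify one of them must decide which of the others to use. The choices are usually too numerous to try, so one relies on rules of thumb: combine groups that work well separately, add datasets one at a time, or stop when the error rises. Each rule presumes some relation among the errors of different choices. We ask which relations hold.

Let $X\in\R^m$ be a feature vector with label $Y\in\{1,\ldots,K\}$, and let $Z_1,\ldots,Z_S$ be auxiliary features. Given a non-empty set $T\subseteq\{1,\ldots,S\}$, GCCA \cite{Kettenring} applied to $X$ and $\{Z_s:s\in T\}$ produces an $m\times d$ projection $A$. One then classifies $A'X$, with error $L_T$. The case $|T|=1$ is Canonical Correlation Analysis (CCA) \cite{Hotelling}.

Shen, Sun, Tang and Priebe \cite{SSTP} introduced a family of distributions, the similar family, designed to make auxiliary features helpful. Their Theorem~1 and Corollary~1 rest on a property that we call \emph{unanimity}: if $L_{\{s\}}$ is optimal for every $s\in T$, then $L_T$ is optimal. They remark that the corresponding step from one larger size to the next can fail, and they assert it for identically distributed auxiliary features in their Corollary~2. They close by suggesting a greedy choice of auxiliary features.

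Three questions remain. Does the similar family guarantee anything beyond unanimity, even approximately? Can a good set $T$ be found efficiently? Would another weighting of the correlations guarantee more? We answer the first by describing every error pattern that occurs, and the second by worst-case lower bounds. Both answers are negative. The third answer is positive: it suffices to divide the terms involving two auxiliary features by $|T|-1$, and up to a constant no other symmetric weighting works.

Our first result is modeled on the theorem of Cover and Van Campenhout \cite{CVC}, that the Bayes errors of subsets of measurements can be ordered in any way consistent with inclusion. There the subset determines what the classifier observes. Here it affects only an unsupervised projection, and the distribution must satisfy conditions intended to favor GCCA. Saari \cite{Saari} obtained results of the same kind for voting rules.

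Section~\ref{prelim} fixes the setting and Section~\ref{results} states the theorems. Section~\ref{discuss} relates them to other work, and Section~\ref{numer} gives two examples that can be checked by hand. Section~\ref{proofs} contains the proofs.

\section{Preliminaries}
\label{prelim}

Throughout, $S\geq2$ and $Z_0=X$. Each $Z_s\in\R^{m_s}$, with $m_s>d$, has mean zero and identity covariance, and $\Sigma_{st}=E(Z_sZ_t')$. As in \cite{SSTP}, we use population covariances. We write $\|\cdot\|$ for the Euclidean or operator norm and $\lambda_1$ for the largest eigenvalue.

For a non-empty set $T$, put $V=T\cup\{0\}$. The GCCA criterion is
\begin{equation}
\label{crit}
\Psi_T(x)=\sum_{s<t\in V}w_{st}\,\psi(x_s'\Sigma_{st}x_t),\qquad \|x_s\|=1,
\end{equation}
where $\psi(u)=u$ for $r=1$ and $\psi(u)=|u|^r$ for $r>1$. Unless stated otherwise, $r=1$ and $w_{st}=1$. A \emph{solution} maximizes $\Psi_T$ in $d$ successive steps, each $x_s$ being orthogonal to its values at earlier steps. The $d$ values of $x_0$ are the columns of $A$. A \emph{maximizer} means a maximizer at the first step. The error of $A$ is the Bayes error of $A'X$.

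The label information is carried by a vector $U\in\R^d$. We call $(U,Y)$ the \emph{target}, and we fix its law in advance.

\begin{assu}
\label{target}
There are $K\geq2$ classes, each of positive probability, and $U$ has a density in each class. Moreover $E(U)=0$ and $E(UU'\mid Y)=I_d$. Finally, either (a) $d=1$ and $K=2$, or (b) $E(U\mid Y)=0$.
\end{assu}

In both cases $E\Cov(U\mid Y)=\nu I_d$ for some $\nu\in(0,1]$. The main example is the \emph{Gaussian target}: $d=1$, with two equally likely classes $N(\pm\mu,1-\mu^2)$ and $0<\mu<1$.

\begin{defi}
\label{family}
The \emph{standardized similar family} $\Omega$ consists of the distributions satisfying the following conditions.

Condition (1): $X=(U,W_0)$ and $Z_s=(q_s(Y)U+e_s,\,W_s)$ for $s\geq1$, where $q_s\geq0$. Every feature has mean zero and identity covariance.

Condition (2): $(U,Y)$, $e_1,\ldots,e_S$ and $(W_0,\ldots,W_S)$ are independent.

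Condition (3): The matrices $N_{st}=E(W_sW_t')$ satisfy $\|N_{st}\|\leq\|N_{0s}\|\,\|N_{0t}\|$ for $1\leq s<t\leq S$.

Condition (4): $(q_s(i)-q_s(j))(q_t(i)-q_t(j))>0$ for $1\leq s<t\leq S$ and $i\neq j$.
\end{defi}

These are the conditions of \cite[Definition~2]{SSTP}, for the subspace occupied by $U$, with two restrictions. We require independence instead of zero correlation, which strengthens our constructions. We also impose condition (3) on standardized features, as the main computation in \cite{SSTP} does. Section~\ref{numer} shows that unanimity is false without standardization.

We call the first $d$ coordinates of each feature its \emph{signal} coordinates and the others its \emph{nuisance} coordinates. For $0\leq s<t$ we have $\Sigma_{st}=c_{st}I_d\oplus N_{st}$, where
\begin{equation}
\label{cov}
c_{0s}=E\,q_s(Y)>0,\qquad c_{st}=c_{0s}c_{0t}+\nu\Cov(q_s(Y),q_t(Y))>c_{0s}c_{0t}\quad(1\leq s<t).
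\end{equation}
Indeed, the signal block for $s,t\geq1$ is $E(q_sq_t)I_d-E(q_sU)E(q_tU)'$. The subtracted term vanishes in case (b). In case (a) every function of $Y$ is affine, so that term is $(1-\nu)\Cov(q_s,q_t)$. Condition (4) gives the strict inequalities.

\begin{defi}
Let $A_U$ be the first $d$ rows of $A$. A set $T$ has \emph{angle} $\theta_T\in[0,\pi/2]$ if every solution satisfies $A_U'A_U=\cos^2(\theta_T)I_d$. It is \emph{faithful} if all canonical vectors of all features lie in the signal coordinates, in every solution. It is \emph{blind} if they all lie in the nuisance coordinates.
\end{defi}

A faithful set has angle $0$ and attains the optimal error $L^*$, the Bayes error of $U$. A blind set has angle $\pi/2$ and the chance error $L_0=1-\max_iP(Y=i)$.

If $W_0$ is Gaussian, a set of angle $\theta$ has error $\ell(\theta)$, the Bayes error of $U\cos\theta+\xi\sin\theta$ with $\xi$ an independent standard normal vector. The class densities of this variable are continuous in $\theta$ in the $L^1$ norm, so $\ell$ runs continuously from $L^*$ to $L_0$. For the Gaussian target,
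\[
\ell(\theta)=\Phi\Big(-\mu\cos\theta\big/\sqrt{1-\mu^2\cos^2\theta}\Big),
\]
where $\Phi$ is the standard normal distribution function. In that case the Bayes rule is linear discriminant analysis, the optimal subspace is unique, $L_0=1/2$, and $L^*\to0$ as $\mu\to1$.

\section{Main Results}
\label{results}

\begin{defi}
A list of angles $\theta_T\in[0,\pi/2]$, indexed by the non-empty sets $T\subseteq\{1,\ldots,S\}$, is \emph{admissible} if

(i) $\theta_{\{s\}}\in\{0,\pi/2\}$ for every $s$, and

(ii) $\theta_T=0$ whenever $\theta_{\{s\}}=0$ for all $s\in T$.
\end{defi}

Requirement (i) says that CCA does not mix signal with nuisance. Requirement (ii) is unanimity.

\begin{thm}
\label{main}
For every target, a list of angles occurs in $\Omega$ if and only if it is admissible. Every admissible list occurs with Gaussian noise and nuisance, and with all features of dimension at most $3d\,2^{S/2}$.
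\end{thm}

\begin{cor}
\label{errors}
Let numbers $L_T\in[L^*,L_0]$ be given. Suppose that each $L_{\{s\}}$ is $L^*$ or $L_0$, and that $L_T=L^*$ whenever $L_{\{s\}}=L^*$ for all $s\in T$. Then there is a member of $\Omega$ in which, for every $T$, every solution has error exactly $L_T$. For $d=1$, no other list has this property.
\end{cor}

For example, suppose that $S-1$ auxiliary features are individually optimal and the last one is not. The $2^{S-1}-1$ ways of combining the last feature with others can then have any errors in $[L^*,L_0]$, ranked in any order. The extreme patterns occur for every exponent.

\begin{cor}
\label{allr}
Fix any $r\geq1$. A list with values in $\{0,\pi/2\}$ occurs in $\Omega$ if and only if it is admissible. It then occurs with the same dimension bound and with every set faithful or blind.
\end{cor}

The exponential dimension is necessary, and its exponent is correct.

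\begin{thm}
\label{dimension}
Among members of $\Omega$ whose features all have dimension less than $2^{S/2}/(S+1)$, the lists $(\theta_T)_{|T|\geq2}$ that occur form a set of Lebesgue measure zero.
\end{thm}

Low dimension therefore restricts the patterns. It does not make a good set easy to find, even at the smallest possible dimension.

\begin{thm}
\label{hard}
Fix a Gaussian target with rational $\mu$, and let all features have dimension two.

(a) Given the rational covariance matrix of a member of $\Omega$, with the signal coordinates identified, it is NP-hard to distinguish the case in which some set is faithful from the case in which every set is blind.

(b) For each $J$ with $|J|\geq3$, there is a member of $\Omega$ in which $J$ is faithful and every other set is blind.
\end{thm}

Part (b) applies to any search that sees only the errors of the sets it tries. Choose $J$ uniformly among the sets of size at least three. Every other set returns error $1/2$. Hence a search that makes $Q$ trials and then names a set beats chance with probability at most $(Q+1)/(2^S-1-S-\binom S2)$.

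Finally we allow weights that treat the auxiliary features symmetrically. For $|T|=k$, take
\begin{equation}
\label{weights}
w_{0s}=\frac{\tau_k}{k},\qquad w_{st}=\frac{1-\tau_k}{\binom k2}\qquad(s,t\in T),
\end{equation}
where $\tau_1=1$ and $0<\tau_k<1$ for $k\geq2$. Thus $\tau_k$ is the share of the total weight given to pairs involving $X$. Ordinary GCCA has $\tau_k=2/(k+1)$.

\begin{thm}
\label{weighted}
Fix $r\geq1$, weights as in Equation~(\ref{weights}), and distinct sizes $j,k\in\{1,\ldots,S\}$.

(a) Suppose that $j<k$, and that $j=1$ or $\tau_j=\tau_k$. Then throughout $\Omega$, if all sets of size $j$ are faithful, so are all sets of size $k$.

(b) In every other case there is a member of $\Omega$, with features of dimension $3d$, in which all sets of size $j$ are faithful and some set of size $k$ is blind. When $j<k$, the auxiliary features can be taken to be exchangeable.
\end{thm}

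So faithfulness passes from each size to the next exactly when $\tau_2=\cdots=\tau_S$. Each step is then a strict gain, by part (b) with the sizes reversed. The only such weighting that agrees with ordinary GCCA for two auxiliary features is, for $r=1$ and up to scale,
\begin{equation}
\label{repair}
\sum_{s\in T}x_0'\Sigma_{0s}x_s+\frac1{|T|-1}\sum_{s<t\in T}x_s'\Sigma_{st}x_t.
\end{equation}
Note that part (a) assumes and concludes faithfulness. This concerns the canonical vectors of all features, and not only those of $X$.

\section{Discussions}
\label{discuss}

Theorem~\ref{main} shows that the guarantee of \cite{SSTP} cannot be strengthened within $\Omega$. Unless unanimity applies to a set of size at least two, knowing the errors of all other sets places no restriction on its error.

Theorem~\ref{weighted} bears on \cite[Corollary~2]{SSTP}. The hypothesis there is written as $W_s=W_t$ and explained as equality in distribution. Under the distributional reading, part (b) is a counterexample. The proof in \cite{SSTP} adds the largest singular values of different nuisance blocks, and these need not be attained by the same vectors. Criterion~(\ref{repair}) gives a guarantee of the intended kind without requiring identical distributions.

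Other models behave more regularly. S{\o}rensen, Kanatsoulis and Sidiropoulos \cite{SKS} treat views that share a subspace exactly. GCCA then intersects subspaces, and additional views relax the conditions for identifiability. Recent sharp thresholds for two-view and multi-view spiked models \cite{DHL,YSL} concern the separation of signal from high-dimensional random noise. The effects studied here come from correlated nuisance coordinates and persist with unlimited data. Our general construction does use small differences between correlations, so a large sample may be needed to observe a prescribed pattern.

Rupnik, Skraba, Shawe-Taylor and Guettes \cite{Rupnik} proved that maximizing the sum of correlations is NP-hard for a given collection of views. Theorem~\ref{hard} concerns a separate difficulty. In its instances, GCCA for any given set is solved by computing the sign of an integer, and all the hardness lies in choosing the set. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time rule, greedy or otherwise, always selects a set better than chance when an optimal set exists.

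\section{Numerical Examples}
\label{numer}

Both examples use the Gaussian target with $\mu=0.8$ and $(q_s(1),q_s(2))=(2/3,1/3)$. Then $L^*\approx9.1\%$, $c_{0s}=0.5$ and $c_{st}=0.26$. The nuisance is Gaussian and all cross-covariances are diagonal. Coordinate $i$ has correlation $a_i>0$ between $X$ and each auxiliary feature, and correlation $b_i\in[0,1)$ between any two auxiliary features. Such a nuisance coordinate exists when $1+(S-1)b_i>Sa_i^2$.

Let $|T|=k$ and $p_i=k^{-1}\sum_{s\in T}x_{si}^2$. For any coordinate $o$, the Cauchy--Schwarz inequality and $\sqrt u\leq(u+a_o^2)/(2a_o)$ give
\[
\frac{\Psi_T(x)}k\leq\Big(\sum_ia_i^2p_i\Big)^{1/2}+\frac{k-1}2\sum_ib_ip_i\leq\frac{a_o}2+\frac1{2a_o}\sum_ip_i\phi_i,
\qquad\phi_i=a_i^2+(k-1)a_ob_i.
\]
Equality holds when every $x_s$ is the $o$th axis. If $\phi_o$ is strictly the largest, every maximizer therefore uses only coordinate $o$.

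\subsection{A Third Dataset Undoes the Second}

Take $S=3$, with $(a_i,b_i)$ equal to $(0.5,0.26)$, $(0.47,0.30)$ and $(0.55,0.10)$. The first coordinate is the signal. Condition (3) holds because $0.30\leq0.55^2$. Table~\ref{tab} shows that one auxiliary feature is useless, two are optimal, and three are useless again, although the features are exchangeable. Under Criterion~(\ref{repair}), Theorem~\ref{weighted} gives error $9.1\%$ for all three together.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$|T|$ & $o$ & $\phi_1$ & $\phi_2$ & $\phi_3$ & error\\ \hline
1 & 3 & 0.2500 & 0.2209 & \textbf{0.3025} & $50\%$\\ \hline
2 & 1 & \textbf{0.3800} & 0.3709 & 0.3525 & $9.1\%$\\ \hline
3 & 2 & 0.4944 & \textbf{0.5029} & 0.3965 & $50\%$\\ \hline
\end{tabular}
\caption{Ordinary GCCA with Exchangeable Auxiliary Features}
\label{tab}
\end{table}

\subsection{Standardization Is Needed}

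Take $S=2$, with $(a_i,b_i)$ equal to $(0.5,0.26)$, $(0.47,0.5)$ and $(0.1,0)$. Both CCA projections are optimal. For $k=2$ and $o=2$ we find $\phi=(0.3722,0.4559,0.01)$, so the pair is blind.

Now multiply the last coordinate of $Z_1$ and $Z_2$ by $10$. This changes no projection of $X$, but it gives $\|N_{01}\|=\|N_{02}\|=1$ and $\|N_{12}\|=0.5$. Condition (3) thus holds for these unstandardized features, which \cite[Definition~2]{SSTP} permits, and yet unanimity fails.

\section{Proofs}
\label{proofs}

\subsection{Proof of Necessity in Theorem~\ref{main}}
\label{necessity}

\begin{proof}
The argument holds for every $r\geq1$ and all positive weights.

First, $T$ is faithful if and only if every maximizer lies in the signal coordinates. One direction holds because every maximizer extends to a solution. For the other, such maximizers have $x_s=\pm v$ for a common signal vector $v$. Each later step can attain the same value with a new $v$ orthogonal to the earlier ones, so it also returns a maximizer.

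For $T=\{s\}$, a leading singular pair of $c_{0s}I_d\oplus N_{0s}$ can be chosen within one summand. This proves (i).

If $\theta_{\{s\}}=0$, no nuisance pair is leading, so $\|N_{0s}\|<c_{0s}$. Suppose this holds for all $s\in T$. Condition (3) and Equation~(\ref{cov}) give $\|N_{st}\|<c_{st}$ for all $s<t\in V$. Hence $|x_s'\Sigma_{st}x_t|\leq c_{st}$, with equality only in the signal coordinates. A common signal vector attains all these bounds. So $T$ is faithful, which proves (ii). \qed
\end{proof}

\subsection{Two Lemmas}

Our constructions start from a model in which all coordinates are tied, and then perturb it. The first lemma shows that a block which loses to first order receives exactly zero mass.

\begin{lem}
\label{perturb}
For $s<t\in V$, let the weights $\omega_{st}\geq\omega>0$ sum to one. Let $E_{st}$ be symmetric matrices with a common block diagonal structure, such that $\|E_{st}\|\leq\delta$ and $I+E_{st}$ has non-negative entries. Put $\bar E=\sum\omega_{st}E_{st}$, and suppose that a block $J$ satisfies
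\[
g:=\lambda_1(\bar E)-\lambda_1(\bar E_J)>84r^3\delta^2/\omega^3.
\]
Let $x$ maximize $F=\sum\omega_{st}u_{st}^r$ over non-negative unit vectors, where $u_{st}=x_s'(I+E_{st})x_t$. Then every $x_s$ vanishes on $J$. Moreover all $u_{st}$ are positive and, with the indices extended symmetrically,
\begin{equation}
\label{lagrange}
\sum_{t\neq s}\omega_{st}u_{st}^{r-1}\big[(I+E_{st})x_t-u_{st}x_s\big]=0\qquad(s\in V).
\end{equation}
\end{lem}

\begin{proof}
Put $\lambda=\lambda_1(\bar E)$ and $\kappa=2r\delta/\omega\geq\delta$. Since $g\leq2\delta$, the hypothesis gives $r\kappa\leq1/2$.

The matrix $I+\bar E$ has a non-negative leading eigenvector. Using it for every $s$ and applying Jensen's inequality gives $F(x)\geq(1+\lambda)^r\geq(1-\delta)^r$. Since $0\leq u_{st}\leq1+\delta$,
\[
\omega\Big(1-\frac{u_{st}}{1+\delta}\Big)\leq1-\frac{F(x)}{(1+\delta)^r}\leq\frac{2r\delta}{1+\delta}.
\]
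Thus $|u_{st}-1|\leq\kappa$. It follows that
\[
u_{st}^r\geq\tfrac12,\qquad|u_{st}^{r-1}-1|\leq2r\kappa,\qquad u_{st}^r\leq1+r(u_{st}-1)+r^2\kappa^2.
\]
The last bound and $F(x)\geq1+r\lambda$ give
\begin{equation}
\label{mean}
\sum\omega_{st}(u_{st}-1)\geq\lambda-r\kappa^2.
\end{equation}

Taking entrywise absolute values of the vectors cannot decrease any $|u_{st}|$. So $x$ also maximizes $\sum\omega_{st}|u_{st}|^r$ over all unit vectors, and Equation~(\ref{lagrange}) is its Lagrange condition.

Let $y_s$ be the part of $x_s$ in $J$, and put $G_{st}=E_{st}-(u_{st}-1)I$, so that $\|G_{st}\|\leq2\kappa$. Multiplying Equation~(\ref{lagrange}) by $y_s'$ and summing over $s$ yields
\[
\frac12\sum\omega_{st}u_{st}^r\|y_s-y_t\|^2=\sum\omega_{st}u_{st}^{r-1}y_s'G_{st}y_t.
\]
Let $y$ be a longest $y_s$, and let $\Delta=\max\|y_s-y_t\|$. The left side is at least $\omega\Delta^2/4$. On the right, replacing $u_{st}^{r-1}$ by $1$ costs at most $4r\kappa^2\|y\|^2$. Replacing $y_s$ and $y_t$ by $y$ then costs at most $4\kappa\Delta\|y\|$. By Inequality~(\ref{mean}), what remains is at most $(-g+r\kappa^2)\|y\|^2$. Hence
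\[
g\|y\|^2\leq5r\kappa^2\|y\|^2+4\kappa\Delta\|y\|-\frac{\omega\Delta^2}4
\leq\Big(5r+\frac{16}\omega\Big)\kappa^2\|y\|^2\leq\frac{84r^3\delta^2}{\omega^3}\|y\|^2.
\]
Therefore $y=0$. \qed
\end{proof}

We now turn perturbations into members of $\Omega$. Fix $0<\rho<1$, and put $b_{0s}=\rho$ and $b_{st}=\rho^2$ for distinct $s,t\geq1$. A \emph{design} is a collection of symmetric matrices $H_{st}$ of order $n-1$, for $0\leq s<t\leq S$. They must have non-negative off-diagonal entries and a common block diagonal structure, and satisfy
\begin{equation}
\label{design}
\lambda_1(H_{st})<\rho^r\big(\lambda_1(H_{0s})+\lambda_1(H_{0t})\big)\qquad(1\leq s<t).
\end{equation}
For $\epsilon>0$ define the $n\times n$ matrices
\begin{equation}
\label{C}
C_{st}=b_{st}(I+E_{st}),\qquad E_{st}=\eta_{st}\oplus\epsilon b_{st}^{-r}H_{st},
\end{equation}
where $\eta_{0t}=0$, and $\eta_{st}=\epsilon^2\nu\Var(Y)/\rho^2$ for $s\geq1$. The added scalar block is the signal block.

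We attach three objects to a set $T$.
\begin{itemize}
\item The \emph{score} of a nuisance block is the largest eigenvalue of $H_T=\sum_{s<t\in V}w_{st}H_{st}$ on that block. The signal block has score $0$.
\item A \emph{profile} is a maximizer of $\sum_{s<t\in V}w_{st}(z_s'C_{st}z_t)^r$ over non-negative unit vectors $z_s\in\R^n$.
\item The \emph{graph} has vertex set $V\times\{1,\ldots,n\}$, and joins $(s,i)$ to $(t,j)$ when $s<t$ and $(C_{st})_{ij}>0$. For small $\epsilon$, each scalar block gives one component.
\end{itemize}

\begin{lem}
\label{realize}
Fix a design and $g_0>0$. For all small $\epsilon$, there is a member of $\Omega$ with Gaussian noise and nuisance such that $\Sigma_{st}=C_{st}\otimes I_d$. For every $T$, each profile vanishes on the blocks whose scores are at least $g_0$ below the highest score. If there is such a block, the support of each profile is a union of components of the graph. The choice of $\epsilon$ is uniform over compact sets of designs.
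\end{lem}

\begin{proof}
Take $q_s(i)=\rho+\epsilon(i-EY)$, which is positive and strictly increasing. Let $e_s$ be Gaussian with mean $-E(q_s(Y)U)$ and covariance $(1-\rho^2-\epsilon^2\nu\Var Y)I_d$. The computation behind Equation~(\ref{cov}) shows that the signal coordinates are standardized and have the required cross-covariances.

The matrix $(b_{st})$, with unit diagonal, has quadratic form
\begin{equation}
\label{pd}
\Big(a_0+\rho\sum_{s\geq1}a_s\Big)^2+(1-\rho^2)\sum_{s\geq1}a_s^2\geq\frac{1-\rho^2}{2S+1}\sum_{s\geq0}a_s^2.
\end{equation}
Here we used $a_0^2\leq2(a_0+\rho\sum_{s\geq1}a_s)^2+2S\sum_{s\geq1}a_s^2$. So the required joint nuisance covariance is positive definite for small $\epsilon$, and we take the nuisance to be Gaussian. For small $\epsilon$ we also have
\[
\|N_{st}\|=b_{st}\big(1+\epsilon b_{st}^{-r}\lambda_1(H_{st})\big).
\]
Inequality~(\ref{design}) says that condition (3) holds strictly to first order in $\epsilon$. It therefore holds for small $\epsilon$.

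Put $\sigma=\sum_{s<t\in V}w_{st}b_{st}^r$ and $\omega_{st}=w_{st}b_{st}^r/\sigma$. In Lemma~\ref{perturb} we then have $\delta=O(\epsilon)$ and
\[
\bar E=O(\epsilon^2)\oplus(\epsilon/\sigma)H_T.
\]
A score deficit of $g_0$ gives $g\geq\epsilon g_0/\sigma-O(\epsilon^2)$, so the lemma applies for small $\epsilon$.

If a profile vanishes at $(s,i)$, row $i$ of Equation~(\ref{lagrange}) is a vanishing sum of non-negative terms. The profile then vanishes at every neighbor of $(s,i)$, which proves the claim about supports. All estimates are uniform on compact sets of designs. \qed
\end{proof}

\subsection{Proof of Sufficiency in Theorem~\ref{main} when $d=1$}
\label{one}

\begin{proof}
Fix an admissible list. Let $\beta_s=1$ if $\theta_{\{s\}}=\pi/2$ and $\beta_s=0$ otherwise, and put $\beta_T=\sum_{s\in T}\beta_s$. Call $T$ \emph{free} if $|T|\geq2$ and $\beta_T\geq1$.

We store one parameter for each set in a table, and arrange for GCCA on $T$ to read the entry belonging to $T$. Addressing a table by the two halves of the input is a standard device in circuit complexity. Isolating the entry by a large penalty follows the projection lemma of \cite{KKR}. Steps 1 and 2 hold for every $r\geq1$.

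\emph{Step 1: the design.} Split $\{1,\ldots,S\}$ into parts $\mathcal S_1,\mathcal S_2$ of sizes $\lfloor S/2\rfloor$ and $\lceil S/2\rceil$. The \emph{table block} has one coordinate $(i,P)$ for each $i\in\{1,2\}$ and $P\subseteq\mathcal S_i$. There is also a scalar \emph{spare block}. Including the signal block,
\[
n=2+2^{\lfloor S/2\rfloor}+2^{\lceil S/2\rceil}\leq3\cdot2^{S/2}.
\]

Let $\gamma_T$ range over $[1,2S^2]$ for free $T$, and put $\gamma_T=1$ for all other sets, including the empty set. Let $\Gamma$ be the symmetric matrix with entry $\gamma_{P\cup Q}$ between $(1,P)$ and $(2,Q)$, and zeros elsewhere.

Let $D_T$ be diagonal, with entry $|P\,\triangle\,(T\cap\mathcal S_i)|$ at $(i,P)$. It is affine in the indicator of $T$:
\[
D_T=D_\emptyset+\sum_{s\in T}D^{(s)},\qquad D^{(s)}=D_{\{s\}}-D_\emptyset.
\]
Exactly two diagonal entries of $D_T$ vanish, and the others are at least $1$. On those two coordinates $\Gamma$ restricts to $\left(\begin{smallmatrix}0&\gamma_T\\\gamma_T&0\end{smallmatrix}\right)$.

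Choose $M\geq3S^3\max_\gamma\|\Gamma\|^2$. For a constant $R\geq2$, define on the table and spare blocks
\begin{align*}
H_{0s}&=\big[-\beta_sMD_{\{s\}}-I\big]\oplus\big[R\beta_s-1\big],\\
H_{st}&=\big[(\beta_s+\beta_t)\Gamma-M(\beta_sD^{(t)}+\beta_tD^{(s)})-2I\big]\oplus\big[-R(\beta_s+\beta_t)-2\big].
\end{align*}
If $\beta_s=\beta_t=0$, Inequality~(\ref{design}) reads $-2<-2\rho^r$, which is true. Otherwise its right side is at least $\rho^r(R-2)$, while its left side is bounded above independently of $R$ and $\gamma$. Fix $R$ large enough. We now have a compact set of designs, indexed by $\gamma$.

\emph{Step 2: the scores.} For $|T|=k$, summation gives
\begin{equation}
\label{HT}
H_T=\big[\beta_T\big((k-1)\Gamma-MD_T\big)-k^2I\big]\oplus\big[R\beta_T(2-k)-k^2\big].
\end{equation}
Apply Lemma~\ref{realize} with $g_0=1$, using one $\epsilon$ for all $\gamma$.

If $\beta_T=0$, both nuisance scores are $-k^2$, so every profile lies in the signal block. If $T=\{s\}$ and $\beta_s=1$, the table and spare scores are $-1$ and $R-1$, so every profile lies in the spare block. This handles the sets that are not free.

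Let $T$ be free. Its spare score is at most $-4$, so its profiles vanish on the spare block. If a unit vector has a component of length $h$ orthogonal to $\ker D_T$, the quadratic form of $(k-1)\Gamma-MD_T$ at that vector is at most
\[
(k-1)\gamma_T+3S\|\Gamma\|h-Mh^2\leq(k-1)\gamma_T+1/S.
\]
The value $(k-1)\gamma_T$ is attained in $\ker D_T$. So the table score lies between $\beta_T(k-1)\gamma_T-k^2$ and this number plus $1$. It is at most $1-k\leq-1$ when $\gamma_T=1$, and at least $S^2$ when $\gamma_T=2S^2$. Whatever the other parameters are,
\begin{equation}
\label{faces}
\text{every profile of $T$ lies in the }
\begin{cases}
\text{signal block}&\text{if }\gamma_T=1,\\
\text{table block}&\text{if }\gamma_T=2S^2.
\end{cases}
\end{equation}

For free $T$ the table block gives a single component of the graph. Copies of the same coordinate are joined by the positive diagonals of the $C_{st}$. A pair $s,t\in T$ with $\beta_s+\beta_t\geq1$ joins every $(1,P)$ to every $(2,Q)$.

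\emph{Step 3: uniqueness of the profile.} Now let $r=1$ and let $T$ be free. Suppose that a profile $z$ is positive on both the signal and table components. Write $z_s=(\alpha_s,y_s,0)$, so that $0<\alpha_s<1$. We claim that
\begin{equation}
\label{nonconstant}
\text{the numbers $\alpha_s$, $s\in V$, are not all equal.}
\end{equation}
The Lagrange condition at $s=0$ has the form $\sum_{t\in T}C_{0t}z_t=\lambda z_0$. If the $\alpha_s$ were equal, its signal row would give $\lambda=k\rho$. The $y_s$ would also have a common positive length. The table block of each $C_{0t}$ is diagonal with entries in $(0,\rho)$, so the table rows would give $\lambda<k\rho$. This proves the claim.

Let $x$ and $\tilde x$ be two profiles, and define $z=\sqrt{(x^2+\tilde x^2)/2}$ entrywise. Each $z_s$ is a unit vector. For vertices $a,b$ of the graph, the Cauchy--Schwarz inequality gives
\[
2z_az_b\geq x_ax_b+\tilde x_a\tilde x_b.
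\]
Hence $z$ is a profile, and equality holds on every edge. On each component where $z$ is positive, the pairs $(x_a,\tilde x_a)$ are therefore proportional, and $x$ is a constant multiple of $z$. Where $z$ vanishes, so does $x$.

If $z$ occupies one component, the unit lengths force $x=z$. If it occupies two, the multiples $\kappa_1,\kappa_2$ satisfy
\[
\kappa_1^2\alpha_s^2+\kappa_2^2(1-\alpha_s^2)=1\qquad(s\in V),
\]
and (\ref{nonconstant}) forces $\kappa_1=\kappa_2=1$. In both cases $x=z=\tilde x$.

\emph{Step 4: exact angles.} Let $f_T(\gamma)$ be the signal entry of $z_0$ in the unique profile of a free set $T$. The criterion is jointly continuous and its domain is compact, so uniqueness makes $f_T$ continuous. By (\ref{faces}), $f_T=1$ on the face $\gamma_T=1$ and $f_T=0$ on the face $\gamma_T=2S^2$.

The Poincar\'e--Miranda theorem \cite{Kulpa} states that a continuous map from a box in $\R^p$ to $\R^p$ has a zero if, for each $i$, its $i$th coordinate is non-positive on the lower $i$th face and non-negative on the upper one. Apply it to $(\cos\theta_T-f_T)_{T\text{ free}}$. We obtain one $\gamma$ with $f_T(\gamma)=\cos\theta_T$ for all free $T$.

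When $d=1$, the entrywise absolute value of any maximizer is a profile. Every set thus has its prescribed angle. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{main} for any $d\geq1$, and of Corollaries~\ref{errors} and~\ref{allr}}
\label{lift}

\begin{proof}
The construction of profiles did not use $d=1$. It remains to pass from profiles to solutions. Write $x_s=(x_{s1},\ldots,x_{sn})$ with $x_{si}\in\R^d$, and put $z_{si}=\|x_{si}\|$. Then
\[
|x_s'(C_{st}\otimes I_d)x_t|\leq z_s'C_{st}z_t,
\]
with equality for $x_s=z_s\otimes v$ and any unit vector $v$. So if $x$ is a maximizer, $z$ is a profile and equality holds for every pair. On each occupied component this forces $x_{si}=\pm z_{si}v$ for a single unit vector $v$. When $r=1$, the signs can all be taken positive.

In our constructions all profiles of a given $T$ occupy the same components. Suppose that fewer than $d$ steps have been taken and that each returned a maximizer. On each occupied component, choose $v$ orthogonal to the vectors used there earlier. This gives a maximizer satisfying the orthogonality constraints. By induction, every step of every solution returns a maximizer.

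Consequently, for any $r$, a set whose profiles all occupy the same single component is faithful or blind, according to whether that component is the signal.

In the remaining case $r=1$, and the $i$th step returns $x_s=(\alpha_sv_i,\,y_s\otimes\tilde v_i,\,0)$. For $i\neq j$, the constraints read
\[
\alpha_s^2\,v_i'v_j+(1-\alpha_s^2)\,\tilde v_i'\tilde v_j=0\qquad(s\in V).
\]
By (\ref{nonconstant}), both inner products vanish. Hence $A_U=\alpha_0[v_1,\ldots,v_d]$ satisfies $A_U'A_U=\cos^2(\theta_T)I_d$. This completes Theorem~\ref{main}.

For Corollary~\ref{errors}, choose $\theta_T$ with $\ell(\theta_T)=L_T$. Take $\theta_T=0$ when $L_T=L^*$, and $\theta_T=\pi/2$ when $L_T=L_0>L^*$. This list is admissible. For the converse when $d=1$, we may assume $L^*<L_0$. Each singleton has a solution lying entirely in the signal or entirely in the nuisance, so its error is $L^*$ or $L_0$. If all its solutions have error $L^*$, then $\|N_{0s}\|<c_{0s}$, and Section~\ref{necessity} applies.

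For Corollary~\ref{allr}, use Steps 1 and 2 with $\gamma_T\in\{1,2S^2\}$ chosen according to (\ref{faces}). Necessity was proved for every $r$. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{dimension}}

\begin{proof}
The statement is vacuous for $S=2$, so let $S\geq3$. Fix the dimensions of the features, all less than $2^{S/2}/(S+1)$. The cross-covariances then have fewer than $2^{S-1}\leq2^S-S-1$ entries in total.

The statement that every solution for $T$ satisfies $A_U'A_U=\zeta_TI_d$ is a first-order formula over the reals in these entries and $\zeta_T$. By the Tarski--Seidenberg theorem, the partial map from cross-covariances to $(\zeta_T)_{|T|\geq2}$ is semialgebraic. A semialgebraic map does not increase dimension \cite[Section~2.8]{BCR}. Its image is therefore a null subset of $\R^{2^S-S-1}$.

The change of variables $\zeta_T=\cos^2\theta_T$ preserves null sets, and there are finitely many choices of dimensions. \qed
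\end{proof}

\subsection{Proof of Theorem~\ref{hard}}

\begin{proof}
We reduce from the clique problem \cite{Karp}. Take a graph on $\{1,\ldots,S\}$ and an integer $3\leq k\leq S$. Put $\rho=1-1/(2S)$ and use the scalar design
\[
H_{0s}=2k-3,\qquad H_{st}=\begin{cases}-4&\text{if $st$ is an edge},\\4(k-2)&\text{otherwise}.\end{cases}
\]
Inequality~(\ref{design}) holds because $2\rho(2k-3)>4k-8$. If $T$ has $t$ vertices and spans $e$ edges, then
\[
H_T=(2k-3)t+2(k-2)t(t-1)-4(k-1)e.
\]
For a $k$-clique this equals $-k$. If $T$ contains no $k$-clique, Tur\'an's theorem \cite{Turan} gives $e\leq\frac{k-2}{k-1}\frac{t^2}2$, and so $H_T\geq t$. By Lemma~\ref{realize}, for small $\epsilon$ every $k$-clique is faithful, and every set containing no $k$-clique is blind.

We must check that $\epsilon$ needs only polynomially many bits. Take $\epsilon=cS^{-10}$, where $c>0$ is a small absolute rational constant.

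The coefficient in Inequality~(\ref{pd}) is of order $S^{-2}$, and the nuisance covariance is perturbed by a matrix of norm $O(S^2\epsilon)$. It therefore remains positive definite. The coefficients $q_s(i)$ and the noise variances are positive. Condition (3) holds because
\[
0<\rho^2+\epsilon H_{st}\leq\big(\rho+\epsilon(2k-3)\big)^2.
\]
In Lemma~\ref{perturb} we have $\delta=O(S\epsilon)$ and $1/\omega=O(S^2)$. Whenever $|H_T|\geq1$, the gap is at least $\epsilon S^{-2}-O(\epsilon^2)$. This exceeds the required $O(S^8\epsilon^2)$ when $c$ is small. Since $\nu=1-\mu^2$ and $\Var Y=1/4$, the covariance matrix is rational and computable in polynomial time. This proves (a).

For (b), take $k=|J|$ and let the graph consist of a clique on $J$ and isolated vertices. Then $J$ is faithful, and every set not containing $J$ is blind. A set properly containing $J$ has $H_T\geq-k+4(k-2)k\geq1$, so it is also blind. \qed
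\end{proof}

\subsection{Proof of Theorem~\ref{weighted}}

\begin{proof}
The case $j=1$ of (a) was proved in Section~\ref{necessity}. If $2\leq j<k$ and $\tau_j=\tau_k$, then for $|T|=k$,
\[
\Psi_T=\binom kj^{-1}\sum_{J\subset T,\ |J|=j}\Psi_J.
\]
Indeed, a given index lies in a fraction $j/k$ of these subsets, and a given pair lies in a fraction $\binom j2/\binom k2$. A similar summation over pairwise contests underlies the special role of the Borda count in \cite{Saari}.

If every $J$ is faithful, a common signal vector maximizes all the $\Psi_J$ at once. Every maximizer of $\Psi_T$ must then maximize every $\Psi_J$, so it lies in the signal coordinates. Thus $T$ is faithful.

For (b), use two scalar nuisance blocks:
\[
H_{0s}=a_s\oplus R,\qquad H_{st}=b\oplus(-R^2).
\]
For any fixed $a_s$ and $b$, a large $R$ gives Inequality~(\ref{design}). It also gives the second block the strictly highest score for singletons, and a negative score for every larger set. For a set $T$ of size $l\geq2$, the first block has score
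\[
\frac{\tau_l}l\sum_{s\in T}a_s+(1-\tau_l)b.
\]
By Lemma~\ref{realize} and Section~\ref{lift}, for small $\epsilon$ all singletons are blind. A larger set is faithful if this score is negative, and blind if it is positive.

If $k<j$, fix a set $J$ of size $k$. Take $b=0$, with $a_s=1$ on $J$ and $a_s=-S$ elsewhere. Then $J$ is blind and every set of size $j$ is faithful.

If $2\leq j<k$ and $\tau_j\neq\tau_k$, take all $a_s=a$ and solve
\[
\tau_ja+(1-\tau_j)b=-1,\qquad\tau_ka+(1-\tau_k)b=1.
\]
All sets of size $j$ are faithful, all sets of size $k$ are blind, and the auxiliary features are exchangeable. \qed
\end{proof}

\subsection{Comments}

Theorem~\ref{main} does not extend to $r\geq2$, because a set of size two then cannot have an intermediate angle. To see this, take a maximizer $x$ and let $p_s$ be the squared length of the signal part of $x_s$. Normalize the signal and nuisance parts separately, choosing any unit vector for a part that vanishes. If the two resulting configurations have correlations $a_{st}$ and $b_{st}$, then
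\[
x_s'\Sigma_{st}x_t=a_{st}\sqrt{p_sp_t}+b_{st}\sqrt{(1-p_s)(1-p_t)}.
\]
Let $p$ be the median of the three numbers $p_s$. Every pair satisfies $(p_s-p)(p_t-p)\leq0$. For $0<p<1$ this is equivalent to $p_sp_t/p+(1-p_s)(1-p_t)/(1-p)\leq1$. The Cauchy--Schwarz inequality and the convexity of $u^{r/2}$ now give
\[
|x_s'\Sigma_{st}x_t|^r\leq p|a_{st}|^r+(1-p)|b_{st}|^r,
\]
and this bound is immediate for $p\in\{0,1\}$. One of the two unmixed configurations is therefore a maximizer. So the angle, if it exists, is $0$ or $\pi/2$.

We have not determined which intermediate angles occur in general for $r>1$, nor closed the factor of order $S$ between Theorems~\ref{main} and~\ref{dimension}.

\end{document}
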